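\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\del}{\partial}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\title{A Sharp Threshold for the Fast Fail\\ of a Parallel Active Set Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The parallel active set method of Neimand and Sab\u{a}u minimizes a convex function over $r$ half-spaces in $\R^n$. Round $j$ reviews the intersections of $j$ constraint hyperplanes, and calls a black-box solver on those that a cheap test, the fast fail, does not settle. Its authors conjectured that the fraction of intersections needing a call tends to zero. We study the worst case over hyperplanes in general position and strictly convex objectives that attain their minimum, and find a sharp threshold. For fixed $\delta>0$, the fraction is exponentially small in $n$ whenever $r\ge(3/2+\delta)n$. For $n<r\le(3/2-\delta)n$ we construct instances on which it is exponentially close to $1$. Round $j$ has its own threshold, where the harmonic mean of $j$ and $r$ equals $n$. As $r\to\infty$, the worst-case fraction in round $\lfloor n/2\rfloor+1+t$ is $\exp(-\Theta(t^2/n))$ up to constant factors, and the worst-case fraction over the whole run lies between $e^{-n/2}$ and $O((4/5)^n)$. In each fixed dimension $n\ge2$ the conjecture is false, even in the random model that suggested it. We also deduce that, under any distribution on $\R^d$, a simplex with independent vertices has its circumcenter in its interior with probability $O((4/5)^d)$.
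\end{abstract}

\noindent [MSC Classification] 90C25, 52B05, 52C35

\section{Introduction}

An active set method solves an inequality-constrained problem through a series of equality-constrained ones. Neimand and Sab\u{a}u \cite{NS} give such a method for a convex function and $r$ half-spaces in $\R^n$. It goes through the affine spaces cut out by the constraint hyperplanes in order of codimension, one codimension per parallel round. It improves on brute force through a test, the \emph{fast fail}, which can often copy the answer for a space from the previous round and so avoid a call to the black-box solver. In their experiments with $n=6$ and $r=50$, fewer than one space in a thousand needed a call. They close by asking for a proof that this fraction tends to $0$ as the number of affine spaces grows. Their worst-case analysis charges a call to every space.

The constraint sets that need a call are the \emph{bases} of the convex program, in the sense of Matou\v{s}ek, Sharir and Welzl \cite{MSW}. So the question is how many bases a convex program can have. Clarkson \cite{ClarksonMinima}, Matou\v{s}ek \cite{Matousek}, and G\"artner and Welzl \cite{GW} bound the number of bases whose minimizers violate few constraints. These bounds become trivial when the number of violations is unrestricted. For a linear objective the bases are the dual feasible ones, and the Upper Bound Theorem applies to them directly. In the form given by Wagner and Welzl \cite{WW}, it shows that as $r\to\infty$ at most a fraction $2^{1-n}$ of the $n$-sets are bases. That argument needs the gradient to be the same at every vertex, and we will see that its conclusion fails for convex objectives. We know of no earlier bound for general convex objectives that saves a factor exponential in $n$.

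Two other lines of work are close. Vershik and Sporyshev \cite{VS} and Donoho and Tanner \cite{DT} found sharp thresholds for the fraction of vertex sets that span faces of a random polytope. Our threshold is the corresponding one for the cyclic polytope, where it follows from Gale's evenness condition. The new point is that it also governs bases, for every objective, although bases need not be faces of any one polytope. For smallest enclosing balls, the bases of full size are the simplices that contain their circumcenter. Conway, Croft, Erd\H{o}s and Guy \cite{CCEG} studied their largest possible proportion in the plane, and Vatne \cite{Vatne} showed that the proportion is $2^{-d}$ for one natural distribution in $\R^d$.

Our upper bound sorts bases by the number of other constraints their minimizers satisfy. Few bases satisfy many, because the objective puts the bases in order. Few bases satisfy few, because after sampling they become faces of the polyhedron in which \emph{every} constraint is reversed. Our lower bound turns a procedure that looks for a hidden set of constraints into a convex objective for which every set it finds is a basis.

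{\it Contributions of the Paper:} For hyperplanes in general position and strictly convex objectives that attain their minimum, we show that the conjecture of \cite{NS} has a sharp worst-case threshold at $r=3n/2$. Below it, with $r>n$, the fast fail can be almost useless. Above it, the fast fail always saves an exponential factor. We locate the threshold of each round. For $r\to\infty$ we find the order of the exponent in every round, and show that the worst-case saving over the whole run is between $\Omega((5/4)^n)$ and $e^{n/2}$. We also disprove the conjecture in fixed dimension for the random polyhedra of \cite{NS}.

Our lower bounds concern this method and its variants with other look-back tests (Remark \ref{rem:lookback}). They do not apply to methods such as Clarkson's \cite{ClarksonLV}, which leave most subproblems unsolved. The objectives that reach the threshold are smooth and strongly convex, and we do not claim that they can be taken quadratic.

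Section \ref{sec:threshold} gives the definitions, the theorems and the construction. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:euclid} treats projections and circumcenters, and Section \ref{sec:random} treats the random polyhedra of \cite{NS}.

\section{The Threshold}
\label{sec:threshold}

\subsection{Definitions}

Throughout, $2\le n<r$ and $[r]=\{1,\dots,r\}$.

\begin{definition}
An \textbf{instance} consists of half-spaces $H_i=\{x\in\R^n\mid\ip{x}{a_i}\ge b_i\}$, $i\in[r]$, and a strictly convex $f:\R^n\to\R$ that attains its minimum. For $S\subseteq[r]$ let $H_S=\bigcap_{i\in S}H_i$, and let $P=H_{[r]}$. The sublevel sets of $f$ are bounded, so $f$ has a unique minimizer $m_S$ on each nonempty $H_S$. We call $S$ a \textbf{basis} if $H_S\ne\emptyset$ and $m_{S\setminus\{i\}}\notin H_i$ for all $i\in S$. Equivalently, no proper subset of $S$ has the same minimizer.
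\end{definition}

\begin{definition}
An instance is in \textbf{general position} if any $n$ of the $a_i$ are linearly independent and no $n+1$ of the hyperplanes $\del H_i$ share a point. Its \textbf{affine spaces} are then the distinct sets $A_S=\bigcap_{i\in S}\del H_i$ with $|S|\le n$.
\end{definition}

In general position, Algorithm 1 of \cite{NS}, which we call \emph{the method}, runs as follows. In round $j=0,1,\dots,n$ it treats all $j$-sets $S$ in parallel. If $m_{S\setminus\{i\}}\in H_i$ for some $i\in S$, it stores that point as $m_S$. This is the fast fail. Otherwise it calls the black box to minimize $f$ on $A_S$, which gives $m_S$, and it returns $m_S$ if $m_S\in P$. Thus \emph{the calls of round $j$ are exactly the bases of size $j$}. A round that starts is counted in full.

\begin{example}
\label{ex:fan}
In $\R^2$ let $f(x)=\|x\|^2$ and $H_i=\{x\mid\ip{x}{u_i}\ge1\}$, for distinct unit vectors $u_i$ in the positive quadrant. Then $m_\emptyset=0$ violates every constraint, and $m_{\{i\}}=u_i$ violates every constraint but its own. All sets of size at most $2$ are bases.
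\end{example}

\begin{definition}
Let $\varphi_j(n,r)$ be the largest fraction of the $j$-subsets of $[r]$ that are bases, over all instances. Let $F(n,r)$ be the largest fraction of the affine spaces on which the method calls the black box, over all instances in general position. Averaging over subcollections of half-spaces shows that $\varphi_j(n,r)$ is nonincreasing in $r$. We write $\varphi_j(n)$ for its limit, and we put
\[
h=\lfloor n/2\rfloor+1 .
\]
\end{definition}

\begin{remark}
Some assumption on position is needed to bound the fraction of affine spaces. For $f(x)=\|x\|^2$ and the constraints $x_k\ge i$, with $k\in[n]$ and $i\in[r/n]$, the fast fail never applies. Here most sets of $n$ hyperplanes have empty intersection.
\end{remark}

\subsection{The Theorems}

Call an instance \textbf{full} if it is in general position, $f$ is $C^\infty$ and strongly convex, and the method reaches round $n$. All lower bounds in the next three theorems are proved with full instances.

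\begin{theorem}[One Round]
\label{thm:round}
For $1\le j\le n$ put $t=j-h$ and $\Delta=\dfrac{jr}{j+r}-h$.
\begin{enumerate}
\item[(a)] There is one full instance in which every set of size at most $h$ is a basis, and for each $j$ with $\Delta\le-2$ the fraction of $j$-sets that are bases is at least
\[
1-\exp\bigl(-(|\Delta|-2)^2/n\bigr).
\]
\item[(b)] If $\Delta>0$ and $\Lambda=1+\ln(t/\Delta)$, then
\[
\varphi_j(n,r)\le3\exp\Bigl(-\frac{\Delta^2}{256\,n\Lambda}\Bigr).
\]
\end{enumerate}
\end{theorem}

Up to an additive constant, $2\Delta$ is the harmonic mean of $j$ and $r$ minus $n$. When $r\le2n$, most affine spaces have $j\approx r/2$, and the harmonic mean is then $2r/3$. This explains the next result.

\begin{theorem}[The Whole Run]
\label{thm:total}
For each $\delta\in(0,1/2)$ there is a $c>0$ such that, for all large $n$,
\[
F(n,r)\ge1-e^{-cn}\ \text{ if } n<r\le(\tfrac32-\delta)n,
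\qquad
F(n,r)\le e^{-cn}\ \text{ if } r\ge(\tfrac32+\delta)n .
\]
\end{theorem}

\begin{theorem}[Many Constraints]
\label{thm:many}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For $0\le t\le n-h$,
\[
c\exp(-Ct^2/n)\le\varphi_{h+t}(n)\le3\exp\bigl(-t^2/(256n)\bigr).
\]
\item[(b)] $\displaystyle e^{-(n-1)/2}\le\liminf_{r\to\infty}F(n,r)\le\limsup_{r\to\infty}F(n,r)\le\varphi_n(n)\le C\,(4/5)^n$.
\end{enumerate}
\end{theorem}

Since $e^{-1/2}>0.6$, a convex program can have exponentially more bases than any linear program of the same dimension and the same large number of constraints.

\subsection{The Construction}
\label{sec:construction}

We identify $x\in\R^n$ with the polynomial $p_x(\theta)=-1+x_1\theta+\dots+x_n\theta^n$, and take
\begin{equation}
\label{eq:moment}
H_\theta=\{x\mid p_x(\theta)\ge0\},\qquad\theta\in[r].
\end{equation}
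These half-spaces are in general position, by the Vandermonde determinant and because $p_x$ has at most $n$ roots. The objective will come from the following notion.

\begin{definition}
\label{def:found}
A \textbf{probing procedure} is a deterministic algorithm that asks questions ``is $\theta\in S$?'' about an unknown $S\subseteq[r]$, never repeats a question, and stops. A positive answer is a \textbf{hit} and a negative answer is a \textbf{miss}. The procedure \textbf{finds} $S$ if it probes every element of $S$, and some point $z_S$ lies on $\del H_\theta$ for every hit $\theta$ and outside $H_\theta$ for every miss $\theta$.
\end{definition}

Put $q=\lceil n/2\rceil-1$ and $\kappa=n-2q\in\{1,2\}$, so that $h=q+\kappa$ and $n=h+q$.

\begin{definition}
\label{def:window}
Let $L\ge1$ be an integer. The \textbf{window procedure} has $q+1$ stages and starts at position $1$. Each stage probes upward from the current position until it gets a hit $\alpha$. If there is none, the procedure stops.
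\begin{itemize}
\item In each of the first $q$ stages, the \textbf{window} is $\{\alpha+1,\dots,\alpha+L\}\cap[r]$. The procedure probes it downward from the top until it gets a hit $\beta$, and sets $\beta=\alpha$ if there is none. It records $\alpha$ and $\beta$ as \textbf{roots} and moves to position $\alpha+L+1$.
\item In the last stage, if $n$ is even, it does the same with the window $\{\alpha+1,\dots,r\}$. If $n$ is odd, it records the single root $\alpha$.
\end{itemize}
\end{definition}

\begin{example}
Let $n=4$, $r=9$ and $L=2$, so $q=1$. On $S=\{2,3,6,8\}$ the probes are $1,\mathbf 2,4,\mathbf 3,5,\mathbf 6,9,\mathbf 8$, with hits in bold. The polynomial with roots $2,3,6,8$ and constant term $-1$ is negative at the misses $1,4,5,9$. It is positive at $7$, which was never probed. So $S$ is found. On $S=\{2,3,4,8\}$ the first window is left after the hit at $4$. The element $3$ is never probed, and $S$ is not found.
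\end{example}

\section{Polyhedral Proofs}
\label{sec:proofs}

We use three published results.
\begin{itemize}
\item \emph{The skew two-families theorem} \cite{Frankl,Kalai}. Let $(V_i,S_i)$, $i\in[M]$, be pairs of sets with $|V_i|\le v$, $|S_i|\le j$, $V_i\cap S_i=\emptyset$, and $V_i\cap S_k\ne\emptyset$ for $i<k$. Then $M\le\binom{v+j}{j}$.
\item \emph{The Upper Bound Theorem} \cite{McMullen}. An $n$-polytope with at most $N$ facets has no more faces of codimension $j$ than the cyclic $n$-polytope on $N$ vertices has faces with $j$ vertices.
\item \emph{Gale's evenness condition} \cite{Ziegler}. The facets of that cyclic polytope are the $n$-subsets of $[N]$ in which every maximal run of consecutive integers that avoids $1$ and $N$ has even length. There are at most $2\binom{N-\lceil n/2\rceil}{\lfloor n/2\rfloor}$ of them.
\end{itemize}

\subsection{Preliminary Proofs}

\begin{lemma}
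\label{lem:generic}
If $S$ is a basis, then its normals are linearly independent and $m_S\in A_S$. The half-spaces of any instance can be perturbed so that every basis remains a basis, the instance is in general position, and $m_S\notin\del H_i$ whenever $|S|\le n$ and $i\notin S$.
\end{lemma}

\begin{proof}
By the optimality conditions, some subgradient of $f$ at $m_S$ is a nonnegative combination of the normals of the constraints of $S$ that are tight at $m_S$. By Carath\'eodory's theorem we may use a set $S'$ of independent normals. Then $m_{S'}=m_S$, so $S'=S$.

Suppose the normals of $T$ are independent, so that $H_T$ has an interior. Then $m_T$ depends continuously on the half-spaces. Indeed, each interior point $z$ stays feasible under small changes. Hence the perturbed minimizers are bounded, and each of their limit points is feasible with value at most $f(z)$, for every such $z$. It follows that being a basis is an open condition.

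Now perturb the normals so that any $n$ are independent. For $i\notin S$ the point $m_S$ does not depend on $b_i$, so the vectors $b$ with $\ip{m_S}{a_i}=b_i$ form a null set. So do those for which $n+1$ hyperplanes meet. Choose a nearby $b$ outside these sets.
\end{proof}

We call an instance with the properties in Lemma \ref{lem:generic} \textbf{generic}. Both sides of Theorem \ref{thm:round} rest on the following statistic.

\begin{definition}
A \textbf{domino} is a set $\{\alpha,\alpha+1\}$. Cover $S\subseteq[N]$ by repeatedly starting a domino at the least uncovered element of $S$. This uses the least possible number $d(S)$ of dominoes. Let $s(S)=|S|-d(S)$ be the number of them that lie inside $S$.
\end{definition}

\begin{lemma}
\label{lem:domino}
Let $S$ be a uniformly random $j$-subset of $[N]$, where $2\le j<N$. Let $\mu=j^2/(N+j)$, and let $t\ge1$ be an integer.
\begin{enumerate}
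\item[(a)] If $t\ge\mu$, then $\Pr[s(S)\ge t]\le2\exp\bigl(-(t-\mu)^2/(2t)\bigr)$.
\item[(b)] If $t\le\mu-1$, then $\Pr[s(S)<t]\le\exp\bigl(-(\mu-1-t)^2/(2\mu)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First count the sets with $s(S)=s$ whose dominoes stay inside $[N]$. We place $j-s$ disjoint dominoes and choose $s$ of them to lie inside $S$, which gives
\[
g(s)=\binom{N-j+s}{j-s}\binom{j-s}{s}.
\]
This is positive exactly when $\max(0,j-N/2)\le s\le j/2$, and $\mu$ lies strictly inside that range. When $g(s)$ and $g(s+1)$ are positive,
\[
\frac{(s+1)g(s+1)}{g(s)}=\frac{N-j+s+1}{N-2j+2s+2}\cdot\frac{(j-2s)(j-2s-1)}{N-2j+2s+1}.
\]
The functions
\[
u(x)=\frac{N-j+x}{N-2j+2x},\qquad v(x)=\frac{(j-2x)^2}{N-2j+2x}
\]
are nonincreasing on $(j-N/2,\,j/2]$, and substitution gives $u(\mu)v(\mu)=\mu$. The first factor of the ratio is $u(s+1)$. The second is at least $v(s+1)$, and it is at most $v(s)$ when $s\ge\mu$. Hence $(s+1)g(s+1)\le\mu g(s)$ for $s\ge\mu$, and the reverse inequality holds for $s+1\le\mu$.

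In the remaining sets a domino starts at $N$. Deleting $N$ shows that they are counted by the same formula with $(N-1,j-1)$ in place of $(N,j)$. The parameter is then $(j-1)^2/(N+j-2)$, which lies in $[\mu-1,\mu]$. So $\pi(s)=\Pr[s(S)=s]$ satisfies
\[
(s+1)\pi(s+1)\le\mu\,\pi(s)\ \ (s\ge\mu),\qquad
(s+1)\pi(s+1)\ge(\mu-1)\pi(s)\ \ (s+1\le\mu-1).
\]
Summing the first inequality gives $\Pr[s(S)\ge i]\le(\mu/i)\Pr[s(S)\ge i-1]$ for $i\ge\mu+1$. Therefore
\[
\Pr[s(S)\ge t]\le\prod_{i=\lceil\mu\rceil+1}^{t}\frac\mu i
\le\exp\Bigl(-\sum_{i=\lceil\mu\rceil+1}^{t}\frac{i-\mu}{t}\Bigr)
\le\exp\Bigl(-\frac{(t-\mu)^2-1}{2t}\Bigr),
\]
which proves (a). With $\nu=\mu-1$, the second inequality gives in the same way
\[
\Pr[s(S)<t]\le\prod_{i=t}^{\lfloor\nu\rfloor}\frac i\nu\le\exp\Bigl(-\frac{(\nu-t)^2}{2\nu}\Bigr).\qedhere
\]
\end{proof}

\subsection{The Upper Bounds}

By Lemma \ref{lem:generic}, we may assume in this subsection that the instance is generic.

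\begin{definition}
For a basis $S$ let $V(S)=\{i\mid m_S\notin H_i\}$. The \textbf{level} of $S$ is $r-|S|-|V(S)|$, the number of constraints outside $S$ that $m_S$ satisfies.
\end{definition}

The first lemma is a form of the known bounds for bases with few violators \cite{ClarksonMinima,Matousek,GW}. We include a proof because we need it without polynomial losses.

\begin{lemma}
\label{lem:high}
For $0\le x\le r$, the bases of size $j$ and level greater than $x$ make up at most a fraction $(1-x/r)^j$ of the $j$-sets.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor x\rfloor+1$. We may assume $\ell\le r-j$. List these bases by nondecreasing $f(m_S)$, and let $S$ come before $S'$. If $V(S)\cap S'=\emptyset$, then $m_S\in H_{S'}$ and $f(m_S)\le f(m_{S'})$, so $m_S=m_{S'}$. This is impossible, since in a generic instance a basis is the set of hyperplanes through its minimizer. The skew two-families theorem, with $v=r-j-\ell$, bounds the length of the list by $\binom{r-\ell}{j}\le(1-\ell/r)^j\binom rj$.
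\end{proof}

The second lemma uses the sampling technique of Clarkson and Shor \cite{CS}. Let $\psi_j(N)$ be the fraction of the $j$-subsets of $[N]$ that are faces of the cyclic $n$-polytope on $N$ vertices.

\begin{lemma}
\label{lem:low}
Let $n<N\le r$ and let $0\le\ell\le r-N$ be an integer. The bases of size $j$ and level at most $\ell$ make up at most a fraction
\[
\psi_j(N)\,\binom{r-j}{N-j}\Big/\binom{r-j-\ell}{N-j}
\]
of the $j$-sets.
\end{lemma}

\begin{proof}
Choose $S\subseteq R\subseteq[r]$ uniformly with $|S|=j$ and $|R|=N$. Let $E$ be the event that $S$ is a basis of level at most $\ell$ and $R\setminus S\subseteq V(S)$. Given that $S$ is any particular such basis, $E$ has probability at least $\binom{r-j-\ell}{N-j}/\binom{r-j}{N-j}$. It remains to show $\Pr[E]\le\psi_j(N)$.

Fix $R$ and reverse its constraints to get the cone
\[
K=\{(x,\tau)\in\R^{n+1}\mid\ip{x}{a_i}\le b_i\tau\text{ for all }i\in R\}.
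\]
By general position, any $n+1$ of the vectors $(a_i,-b_i)$ are independent. So $K$ is either $\{0\}$ or the cone over a simple $n$-polytope with at most $N$ facets. If $E$ holds, then $(m_S,1)\in K$, with equality exactly for $i\in S$. Distinct such $S$ therefore give distinct faces of codimension $j$. By the Upper Bound Theorem there are at most $\psi_j(N)\binom Nj$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}(b)]
The bound exceeds $1$ if $\Delta<2$, so assume $\Delta\ge2$. Put $\mu=j^2/(r+j)$, so that $t=\mu+\Delta$. We sample with
\[
N=\Bigl\lceil\frac{j^2}{t-\Delta/2}\Bigr\rceil-j .
\]
Then $j^2/(N+j)\le t-\Delta/2<j-n/2\le j^2/(n+j)$, so $N>n$. Also $N\le2j^2/t$ and
\begin{equation}
\label{eq:room}
r-N\ge\frac{(r+j)\Delta}{2\mu+\Delta}-1\ge\frac{(r+j)\Delta}{2t}-1\ge\frac{(r+j)\Delta}{4t}.
\end{equation}

A facet of the cyclic polytope has at most two runs of odd length, so $h$ dominoes cover it. Every face $S$ with $j$ vertices thus has $s(S)\ge j-h=t$. Lemma \ref{lem:domino}(a) gives
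\[
\psi_j(N)\le2\exp\bigl(-\Delta^2/(8t)\bigr).
\]

Let $x=\Delta^2/(256\mu\Lambda)$ and $\ell=\lfloor x\rfloor$. Since $x\le\Delta^2(r+j)/(256j^2)$ and $\Delta\le t\le j$, inequality (\ref{eq:room}) shows $\ell\le(r-N)/2$. Hence
\[
\frac{\binom{r-j}{N-j}}{\binom{r-j-\ell}{N-j}}
=\prod_{i=0}^{\ell-1}\Bigl(1+\frac{N-j}{r-N-i}\Bigr)
\le\Bigl(1+\frac{2N}{r-N}\Bigr)^{\ell}
\le\Bigl(1+\frac{16\mu}{\Delta}\Bigr)^{\ell}.
\]
With $z=\mu/\Delta$ we have $1+z=t/\Delta$, and
\[
\ln(1+16z)\le16\ln(1+z)\le\frac{16z}{1+z}\bigl(1+\ln(1+z)\bigr)=\frac{16\mu\Lambda}{t}.
\]
So the ratio of binomial coefficients is at most $\exp(\Delta^2/(16t))$. By Lemma \ref{lem:low}, the bases of level at most $x$ contribute at most $2\exp(-\Delta^2/(16t))$ to the fraction. By Lemma \ref{lem:high}, the others contribute at most $\exp(-xj/r)\le\exp(-\Delta^2/(256j\Lambda))$. Add the two bounds, and use $t,j\le n$ and $\Lambda\ge1$.
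\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:many}]
For (a) with $t\ge1$, let $r\to\infty$ in Theorem \ref{thm:round}(b), so that $\Delta\to t$ and $\Lambda\to1$. The case $t=0$ is trivial.

For (b), all but an $o(1)$ fraction of the affine spaces have codimension $n$ as $r\to\infty$, so $\limsup F(n,r)\le\varphi_n(n)$. Apply Lemmas \ref{lem:high} and \ref{lem:low} with $x=r/5$, $\ell=\lfloor x\rfloor$ and $N=\lceil5n/2\rceil$, and let $r\to\infty$. This gives
\[
\varphi_n(n)\le(4/5)^n+(5/4)^{N-n}\cdot2\binom{N-\lceil n/2\rceil}{\lfloor n/2\rfloor}\Big/\binom Nn .
\]
By Stirling's formula the two binomial coefficients have orders $n^{-1/2}(256/27)^{n/2}$ and $n^{-1/2}(3125/108)^{n/2}$. Their ratio has order $(1024/3125)^{n/2}=(4/5)^{5n/2}$, so the second term is $O((4/5)^n)$.
\end{proof}

\subsection{The Lower Bounds}

The next proposition builds the objective. Its second step, which passes from ordered points and directions to a convex function, is Afriat's idea \cite{Afriat}.

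\begin{proposition}
\label{prop:realize}
Given half-spaces in general position and a probing procedure, there is a $C^\infty$ strongly convex $f$ for which every set $S$ that the procedure finds is a basis, with $m_S=z_S$.
\end{proposition}

\begin{proof}
A found set is the set of its hits, so distinct found sets produce distinct sequences of answers. As the procedure is deterministic, neither sequence is a prefix of the other. Order the found sets lexicographically by these sequences, with a miss before a hit. If the hits of $S$ are $\theta_1,\dots,\theta_j$, in the order they were probed, put
\[
g_S=\sum_{k=1}^j\eta^k a_{\theta_k}.
\]
Let $S'$ come before $S$. The first probe on which they differ is a hit $\theta_k$ for $S$ and a miss for $S'$. The earlier hits are common to both. Thus $\ip{z_{S'}-z_S}{a_{\theta_i}}$ is zero for $i<k$ and negative for $i=k$. There are finitely many pairs, so for small $\eta>0$,
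\begin{equation}
\label{eq:order}
\ip{z_{S'}-z_S}{g_S}<0\quad\text{whenever $S'$ comes before $S$.}
\end{equation}

Going through the found sets in order, define
\[
Q_S(x)=c_S+\lambda_S\ip{x-z_S}{g_S}+\|x-z_S\|^2 .
\]
First choose $c_S$ larger than $Q_{S'}(z_S)$ for all earlier $S'$. Then use (\ref{eq:order}) to choose $\lambda_S>0$ so large that $Q_S(z_{S'})<c_{S'}$ for all earlier $S'$. The maximum of all these functions equals $Q_S$ near $z_S$. It is the sum of $\|x\|^2$ and a maximum of affine functions. Convolve the second summand with a smooth even probability density of small support, which leaves it unchanged near each $z_S$. The resulting $f$ is $C^\infty$ and strongly convex, and $\nabla f(z_S)=\lambda_Sg_S$.

This gradient is a positive combination of the normals of $S$, and $z_S\in A_S$. So $m_S=z_S$. The normals are independent, so the gradient is not a combination of a proper subset of them. No proper subset of $S$ has minimizer $z_S$, and $S$ is a basis.
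\end{proof}

\begin{lemma}
\label{lem:window}
For the half-spaces (\ref{eq:moment}), the window procedure finds $S$ whenever each of the first $q$ windows holds at most one element of $S$ and at most $\kappa$ elements lie beyond them. If $r\ge q(L+1)+\kappa$, the instance given by Proposition \ref{prop:realize} is full.
\end{lemma}

\begin{proof}
Under the stated condition every element of $S$ is probed. At most $n$ roots $\rho$ are recorded, counted with multiplicity. Let $z_S$ correspond to the polynomial $-\prod_\rho(1-\theta/\rho)$. It vanishes at the hits. A miss is not a root and has an even number of roots to its left, so the polynomial is negative there. Hence $S$ is found.

Let $S^*$ consist of the numbers $(k-1)(L+1)+1$ and $k(L+1)$ for $k\in[q]$, the number $q(L+1)+1$, and, if $n$ is even, the number $r$. It has $n$ elements and it is found. Every other element of $[r]$ has an odd number of roots to its left, so $m_{S^*}\in P$. Suppose the method returns at a basis $S$. Then $m_S$ and $m_{S^*}$ both minimize $f$ on $P$, so they are equal. Only the hyperplanes of $S^*$ pass through this point, so $S\subseteq S^*$. Since $S^*$ is a basis, $S=S^*$. The method therefore reaches round $n$.
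\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}(a)]
Take $L=1$. The instance is full because $r\ge2q+\kappa=n$. The first $q$ stages lay the first $q$ dominoes of $S$, and a window cannot hold two elements. So $S$ is found if at most $\kappa$ of its elements are left uncovered by those dominoes. This holds if $|S|\le q+\kappa=h$. It also holds if $d(S)\le h-1$, since $h-1=q$ for odd $n$ and $h-1=q+1$ for even $n$.

Let $j>h$ and $\Delta\le-2$, and put $\mu=j^2/(r+j)=t+|\Delta|$. A $j$-set that is not found has $d(S)\ge h$, that is, $s(S)<t+1$. Apply Lemma \ref{lem:domino}(b) with $t+1$ in place of $t$, and use $2\mu\le j\le n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:many}]
Theorem \ref{thm:round}(a) covers $t=0$, and with it the case $n=2$. Let $1\le t\le q$ and $j=h+t$. We use long windows:
\[
\lambda=\frac{t}{jq},\qquad L=\lfloor\lambda r\rfloor .
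\]
Since $q\lambda<1$, the instance is full for large $r$.

Let $s\ge t$ and $a=q-(s-t)$, with $s\le a$. Consider the sets in which exactly $s$ of the first $a$ windows hold one element, the other $a-s$ hold none, and exactly $\kappa$ elements lie beyond the $a$-th window. They have $a+s+\kappa=j$ elements, and they are found by Lemma \ref{lem:window}. Different $s$ give different sets, because $a$ is the stage in which the $(j-\kappa)$-th smallest element is hit. To specify such a set we place $a$ blocks of length $L+1$ followed by $\kappa$ single points, and then fill $s$ windows. So their number is
\[
\binom{r-aL}{j-s}\binom asL^s .
\]
After division by $\binom rj$, this tends as $r\to\infty$ to
\begin{equation}
\label{eq:term}
T_s=\prod_{i=0}^{s-1}\Bigl(1-\frac ia\Bigr)\cdot\binom jsp^s(1-p)^{j-s},\qquad p=a\lambda .
\end{equation}

For (b) take $t=s=a=q$, so that $j=n$ and $\lambda=1/n$. Then
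\[
T_q=\frac{n!}{n^n}\cdot\frac{h^h}{h!}\ge e^{h-n}=e^{-q}\ge e^{-(n-1)/2},
\]
because $k!\,e^k/k^k$ increases with $k$. The instance is full, so $\liminf F(n,r)\ge T_q$.

For (a) note that $q\ge n/4$. If $t>q/8$, the term $s=t$ suffices. Its product is at least $q!/q^q\ge e^{-q}$, and its binomial probability is taken at the mode. So $T_t\ge e^{-q}/(n+1)\ge e^{-2n}$, while $t^2/n\ge n/1024$.

If $t\le q/8$, we sum over the integers $s$ with $t\le s\le t+\sqrt t$. For these, $s\le2t$ and $a\ge7q/8$, so the product in (\ref{eq:term}) is at least $\exp(-s^2/a)\ge\exp(-5t^2/q)$. Also $jp=t-t(s-t)/q$. This gives $0\le s-jp\le2\sqrt t$ and, as $p\le1/2$, $jp(1-p)\ge7t/16$. The standard estimate
\[
\binom jsp^s(1-p)^{j-s}\ge\frac1{\sqrt{8s}}\exp\Bigl(-\frac{(s-jp)^2}{jp(1-p)}\Bigr)
\]
now bounds the binomial probability below by $e^{-10}/(4\sqrt t)$. There are at least $\sqrt t$ terms, so their sum is at least $\frac14e^{-10}\exp(-20t^2/n)$.
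\end{proof}

\begin{remark}
\label{rem:lookback}
By (\ref{eq:order}), the found sets have pairwise distinct minimizers. Consider any variant of the method that obtains each $m_S$ of a round either by copying a stored point or from one black-box call. It must make a separate call for every found set. So the lower bounds hold for every look-back test, however much of the table it reads.
\end{remark}

\subsection{The Whole Run}

\begin{proof}[Proof of Theorem \ref{thm:total}]
The fraction of affine spaces that belong to bases is the average of the fractions for the sizes $j\le n$, with weights $\binom rj$. The function $jr/(j+r)$ is homogeneous, increases strictly in both variables, and equals $n/2$ at $j=3n/4$, $r=3n/2$. Implied constants below depend only on $\delta$.

Let $n<r\le(3/2-\delta)n$. At least half of the subsets of $[r]$ have size at most $n$. Since $3n/4\ge r/2+\delta n/2$, Hoeffding's inequality shows that the sizes above $3n/4$ carry an $e^{-\Omega(n)}$ share of the weight. For $j\le3n/4$ we have $\Delta\le-\Omega(n)$. On the full instance of Theorem \ref{thm:round}(a), the method thus calls the black box on a fraction $1-e^{-\Omega(n)}$ of the affine spaces.

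Let $r\ge(3/2+\delta)n$. For $j+1\le(3+\delta)n/4$,
\[
\binom r{j+1}\Big/\binom rj=\frac{r-j}{j+1}\ge\frac{3+3\delta}{3+\delta}>1 .
\]
So the sizes below $3n/4$ carry an $e^{-\Omega(n)}$ share of the weight. For $j\ge3n/4$ we have $\Delta=\Omega(n)$ and $\Lambda=O(1)$, and Theorem \ref{thm:round}(b) gives $\varphi_j(n,r)\le e^{-\Omega(n)}$. Every call is made on a basis, which completes the proof.
\end{proof}

\section{Euclidean Objectives}
\label{sec:euclid}

The main application in \cite{NS} is projection onto a polyhedron. Our upper bounds cover it. A weaker lower bound, still exponentially above the value $2^{1-n}$ for linear objectives, comes from placing copies of Example \ref{ex:fan} in orthogonal planes. This follows Lenz's construction, which Edelsbrunner and Pach \cite{EP} use for \v{C}ech complexes.

\begin{proposition}
Let $n$ be even and $f(x)=\|x\|^2$. As $r\to\infty$ through multiples of $n/2$, there are half-spaces in general position for which a fraction at least $(\sqrt2/e)^n-o(1)$ of the $n$-sets are bases. Here $\sqrt2/e>0.52$.
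\end{proposition}

\begin{proof}
Put a copy of Example \ref{ex:fan} with $2r/n$ constraints in each of $n/2$ orthogonal coordinate planes. Every subproblem splits over the planes, so a set with two constraints from each plane is a basis. The fraction of such sets is
\[
\binom{2r/n}{2}^{n/2}\Big/\binom rn\ \longrightarrow\ \frac{2^{n/2}\,n!}{n^n}\ge(\sqrt2/e)^n .
\]
Perturb the half-spaces by Lemma \ref{lem:generic}.
\end{proof}

In the other direction, the upper bound has a consequence that does not mention optimization.

\begin{corollary}
Let $p_0,\dots,p_d$ be independent points with any common distribution on $\R^d$. The probability that they span a $d$-simplex with its circumcenter in its interior is at most $\varphi_{d+1}(d+1)=O((4/5)^d)$.
\end{corollary}

\begin{proof}
Take any points $p_1,\dots,p_r\in\R^d$. For $(y,w)\in\R^d\times\R$ let
\[
H_i=\{(y,w)\mid2\ip{y}{p_i}+w\ge\|p_i\|^2\},\qquad f(y,w)=\|y\|^2+w+\eta w^2,
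\]
where $\eta>0$. If $S$ indexes a $d$-simplex, then $A_S$ is a point $(y,w)$ with $y$ the circumcenter. If $y$ is interior to the simplex, then $(2y,1)$ is a positive combination of the $d+1$ independent normals $(2p_i,1)$, $i\in S$. For small $\eta$ the same holds for $\nabla f(y,w)=(2y,1+2\eta w)$, and then $S$ is a basis. One $\eta$ serves for all such $S$, so their fraction is at most $\varphi_{d+1}(d+1,r)$. Draw the $p_i$ independently, take expectations, and let $r\to\infty$.
\end{proof}

\section{Pseudo Random Polyhedra}
\label{sec:random}

The conjecture came from the following experiment in \cite{NS}. Draw independent uniform unit vectors $v_1,\dots,v_r$, and project $y=(10,0,\dots,0)$ onto $P=\{x\mid\ip{x}{v_i}\le1\text{ for all }i\}$. These instances are almost surely in general position. By Theorem \ref{thm:total}, the fraction of calls does tend to $0$ when $n\to\infty$ and $r\ge(3/2+\delta)n$. Increasing $r$ alone is not enough.

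\begin{proposition}
For fixed $n\ge2$, the expected fraction of affine spaces on which the method calls the black box in this experiment stays bounded away from $0$ as $r\to\infty$.
\end{proposition}

\begin{proof}
An $n$-set with $A_S=\{z\}$ is a basis when $y-z$ is a positive combination of its vectors $v_i$. This is an open condition. It holds for $v_i=(e_1+w_i)/\sqrt2$, where the $w_i$ are the unit vertices of a regular simplex centered at $0$ in $e_1^\perp$, for then $z=\sqrt2e_1$. So an $n$-set is a basis with some probability $\gamma_n>0$. By the law of large numbers for $U$-statistics, the number of bases of size $n$ divided by the number of affine spaces tends to $\gamma_n$ in probability.

The method reaches round $n$ if $y$ lies in the interior of $z+K_z$ for a vertex $z$ of $P$ with outer normal cone $K_z$. The law of $P$ is invariant under rotation, so to estimate the probability of this we may take $y$ uniform on the sphere $\Sigma$ of radius $10$ about $0$. With probability $1-o(1)$, $P$ lies in the ball of radius $5$ about $0$. In that case, radial projection from $z$ onto the sphere of radius $5$ about $z$ is $1$-Lipschitz on $\Sigma$. So the area of $\Sigma\cap(z+K_z)$ is at least $5^{n-1}$ times the solid angle of $K_z$. The cones $K_z$ tile $\R^n$ and the sets $z+K_z$ are disjoint. These sets therefore cover at least a fraction $2^{1-n}$ of $\Sigma$. The expected fraction of calls is at least $2^{1-n}\gamma_n-o(1)$.
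\end{proof}

\section{Conclusion}

For strictly convex objectives that attain their minimum and constraints in general position, the guaranteed value of the fast fail is decided by the harmonic mean of the round number and the number of constraints. Over a whole run it can save almost nothing below $r=3n/2$, and it always saves an exponential factor above that point. In fixed dimension the worst-case saving stays bounded as $r$ grows.

Two questions remain open. We have placed the exponential rate of $\varphi_n(n)$ between $e^{-1/2}\approx0.607$ and $4/5$, and we do not know its value. We also do not know the threshold for Euclidean projection, which may be smaller than the one for general convex objectives.

\end{document}
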